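# Exact Triangle Inequalities for the $(\alpha_1,\alpha_2)$-Jensen-Shannon Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\alpha_1,\alpha_2)$-Jensen-Shannon (JS) divergences of Jose and Simeone measure the shift between two data distributions, and they enter transfer learning bounds through their square root. For $\alpha_1=\alpha_2=1/2$ this square root is a metric. This work asks which other members of the family obey the triangle inequality, and gives a complete answer. *(i)* The inequality holds exactly on an explicit cubic arc of parameters, on which every divergence except the conventional one is asymmetric. In particular, for $b\in(0,1)$, $\sqrt{D_{\rm KL}(P\|(1-b)P+bQ)}$ obeys it if and only if $b=3/4$. *(ii)* Off the arc, we find the best constant with which it holds along arbitrary chains. *(iii)* After symmetrization, the metrics fill an explicit two-dimensional region, in which only the conventional JS metric embeds in Hilbert space. All these triangle inequalities extend to quantum states with the same constants, by a general reduction of quantum chains to classical ones.

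## I. Introduction

A transfer learner is trained largely on one distribution and evaluated on another, so its guarantees depend on a measure of the shift between the two. Jose and Simeone [1] use a two-parameter family of JS divergences for this purpose. The parameter $\alpha_1$ selects a mixture of the two distributions, and $\alpha_2$ weights their Kullback-Leibler (KL) divergences from that mixture. The family contains Lin's weighted JS divergence [2] and Lee's skew divergence [3]. The example in [1] shows that unequal weights can improve the bounds.

Shifts often occur in succession. A source may drift towards a target through intermediate domains, and the dependence of the learned model on its training data acts as one more shift. Adding up these effects requires a triangle inequality. It is therefore natural to ask whether this inequality survives when the parameters are tuned.

The available results concern symmetric divergences. The square root of the conventional JS divergence is a metric [4], [5] that embeds in Hilbert space [6]. Kafka, Österreicher and Vincze [7] gave a sufficient condition for a power of a symmetric $f$-divergence to be a metric, and further families appear in [5], [8]. For the skew divergence, Audenaert [10] obtained substitutes for the triangle inequality that involve the trace distance. The metric property of the quantum JS divergence was proved by Virosztek [11] and Sra [12] using log-determinants. Zhang [13] recently extended it to algebras with a faithful tracial state. We know of no earlier proof of the triangle inequality for the square root of an asymmetric member of the family, even in the classical case.

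### A. Contributions

We show that the conventional JS metric lies on a curve of directed distances, and that no point off this curve satisfies the triangle inequality. This follows from a single moment criterion, which also covers Nielsen's vector-skew JS divergences [9] and comes with the sharp constant when the criterion fails. We then classify the symmetrized divergences. Finally, we show that a chain of quantum states can always be replaced by a classical chain with no longer steps and no closer endpoints. This gives the quantum versions of our inequalities. It also extends the metric property of the quantum JS divergence [11]–[13] to normal states on arbitrary von Neumann algebras, where there need not be a trace.

The proofs use several existing ideas. The comparison with the Hellinger distance adapts [7]. The representation of KL divergence as an integral of $\chi^2$-divergences is known [14], and our sign-change argument is in the style of total positivity [15]. The quantum reduction combines Frenkel's formula [17], [18] with the composition of testing curves used for group privacy in [16].

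## II. Problem Formulation

Let $P,Q$ be distributions on a measurable space $\mathcal Z$ with a nontrivial $\sigma$-algebra, and let $p,q$ be their densities with respect to a common measure $\mu$. Logarithms are natural. Write $\bar t=1-t$, $R_t=\bar tP+tQ$ and $r_t=\bar tp+tq$. The divergence of [1] is
$$D^{\alpha_1,\alpha_2}_{\rm JS}(P\|Q)=\alpha_2D_{\rm KL}(P\|R_{\alpha_1})+\bar\alpha_2D_{\rm KL}(Q\|R_{\alpha_1}).\tag{1}$$
We take $\alpha_1\in(0,1)$ and $\alpha_2\in[0,1]$, since $\alpha_1\in\{0,1\}$ gives only multiples of a KL divergence.

More generally, fix $b\in(0,1)$ and a random variable $A\in[0,1]$ that is not almost surely equal to $b$, and set
$$D(P\|Q)=\mathbb E\,[D_{\rm KL}(R_A\|R_b)].\tag{2}$$
Then (1) is the case $b=\alpha_1$, $A\in\{0,1\}$, $\Pr[A=0]=\alpha_2$. The vector-skew divergences of [9] have finitely supported $A$ and $b=\mathbb E A$.

The *chain constant* $C(D)$ is the least $C$ such that
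$$\sqrt{D(P_0\|P_n)}\le C\sum_{j=1}^n\sqrt{D(P_{j-1}\|P_j)}\tag{3}$$
for all $n\geq1$ and all distributions $P_0,\dots,P_n$ on $\mathcal Z$. Thus $\sqrt D$ satisfies the triangle inequality exactly when $C(D)=1$.

With $\kappa(u,v)=u\log(u/v)-u+v$, we have
$$D(P\|Q)=\int F(p,q)\,d\mu,\qquad F(p,q)=\mathbb E\,[\kappa(r_A,r_b)].$$
Our results are stated in terms of
$$m=\frac{\mathbb E(A-b)^2}{2},\qquad \tau=\frac{\mathbb E[(A-b)^2(A+2b)]}{3\,\mathbb E(A-b)^2},\qquad \phi(y)=\frac{F(1,e^y)}{(1-e^{y/2})^2},\tag{4}$$
where $\phi(0)=4m$ by continuity.

## III. Triangle Inequalities for $(\alpha_1,\alpha_2)$-JS Divergences

In this section, we first determine the chain constant of (2), and then specialize it to (1).

**Theorem III.1.** *Every divergence of the form (2) satisfies*
$$C(D)^2=\sup_{y\in\mathbb R}\frac{\phi(y)}{\phi(0)}<\infty.\tag{5}$$
*Moreover, $\sqrt D$ satisfies the triangle inequality if and only if $\tau=1/2$.*

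*Proof:* See Appendix A. ∎

The constant does not depend on $\mathcal Z$, so every failure already occurs on a binary alphabet. The proof expresses $D$ as a weighted integral of the Fisher information along the segment from $P$ to $Q$. The weight has total mass $m$ and center of mass $\tau$. The triangle inequality requires this weight to be balanced at the midpoint, which is weaker than symmetry.

**Corollary III.2.** *The square root of $D_{\rm JS}^{\alpha_1,\alpha_2}$ satisfies the triangle inequality if and only if*
$$\frac14\le\alpha_1\le\frac34\qquad\text{and}\qquad \alpha_2=\frac12+\frac{(2\alpha_1-1)^3}{2(6\alpha_1\bar\alpha_1-1)}.\tag{6}$$
*On this arc, the divergence is symmetric only at $(1/2,1/2)$. For Lin's weighted divergence, where $\alpha_2=\bar\alpha_1\ne1/2$, the chain constant is given by*
$$C^2=\frac{\log(\bar\alpha_1/\alpha_1)}{2(1-2\alpha_1)}.\tag{7}$$

*Proof:* See Appendix A. ∎

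The arc runs from $(1/4,0)$ through $(1/2,1/2)$ and $(2/3,5/9)$ to $(3/4,1)$. At the last point it says that, for all distributions $P,Q,V$,
$$\sqrt{D_{\rm KL}\Big(P\,\Big\|\,\frac{P+3V}4\Big)}\le\sqrt{D_{\rm KL}\Big(P\,\Big\|\,\frac{P+3Q}4\Big)}+\sqrt{D_{\rm KL}\Big(Q\,\Big\|\,\frac{Q+3V}4\Big)}.$$
Off the arc, (5) is the best constant valid for all chain lengths. We do not determine the best constant for a fixed length.

### A. Symmetrized Divergences

Define
$$S(P,Q)=D_{\rm JS}^{\alpha_1,\alpha_2}(P\|Q)+D_{\rm JS}^{\alpha_1,\alpha_2}(Q\|P),\qquad \psi(a)=a^2(24a^2-32a+9).$$

**Theorem III.3.** *The function $\sqrt S$ is a metric if and only if*
$$\alpha_2\,\psi(\alpha_1)+\bar\alpha_2\,\psi(\bar\alpha_1)\le0.\tag{8}$$
*For all parameters, $C(S)$ is given by (5) with $\phi(y)+\phi(-y)$ in place of $\phi(y)$. Furthermore, $\sqrt S$ embeds isometrically in a Hilbert space if and only if $\alpha_1=1/2$, in which case $S$ is twice the conventional JS divergence.*

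*Proof:* See Appendix C. ∎

For $\alpha_2=1$, the divergence $S/2$ is the symmetric $\alpha_1$-skew JS divergence as defined in [9, Eq. (15)]. It is therefore a squared metric exactly when
$$0.403\ldots=\frac{8-\sqrt{10}}{12}\le\alpha_1\le\frac{8+\sqrt{10}}{12}=0.930\ldots$$
For Lin's weights $\alpha_2=\bar\alpha_1$, condition (8) becomes $\alpha_1\bar\alpha_1\ge1/8$.

### B. Extension to Quantum States

A *state* is a density matrix, acting as $\rho(T)={\rm Tr}\,\rho T$, or more generally a normal state on a von Neumann algebra. For a real linear combination $\xi$ of states, let
$$N(\xi)=\sup_{0\le T\le 1}\xi(T).$$
For a signed measure, $N$ is the mass of the positive part. We use the formula
$$D_{\rm KL}(\rho\|\rho')=\int_1^\infty\Big(\frac{N(\rho-z\rho')}{z}+\frac{N(\rho'-z\rho)}{z^2}\Big)dz.\tag{9}$$
It holds for probability measures [21]. For the Umegaki relative entropy of density matrices it is Frenkel's theorem [17], in the form of [18, Cor. 2.3]. For Araki's relative entropy of normal states it is established in the preprint [19], which we need only for that case. Definitions (1) and (2), and that of $S$, now apply to states.

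**Theorem III.4.** *For any states $\rho_0,\dots,\rho_n$ there are probability measures $P_0,\dots,P_n$ on $[0,1]$ such that, for all real $a,c$ and all $1\le j\le n$,*
$$\begin{aligned}N(aP_{j-1}+cP_j)&\le N(a\rho_{j-1}+c\rho_j),\\ N(aP_0+cP_n)&\ge N(a\rho_0+c\rho_n).\end{aligned}\tag{10}$$
*Consequently, $D$ and $S$ satisfy (3) on states with their classical chain constants.*

*Proof:* See Appendix D. ∎

Commuting qubit states show that these constants cannot be improved. Hence (6) and (8) are also the exact conditions in the quantum case. The quantum $f$-divergences of [18] are positive integrals of the same terms as in (9). By (10), any triangle inequality for a power of the corresponding classical $f$-divergence passes to them as well.

### C. Bound on the Transfer Generalization Gap Under Drift

In the setting of [1], a learner produces $W$ from $\beta M$ samples of a source $P_Z$ and $\bar\beta M$ samples of a target $P'_Z$. Sample $Z_i$ has weight $c_i=\gamma/(\beta M)$ if it comes from the source, and $c_i=\bar\gamma/(\bar\beta M)$ otherwise. For a loss $l$, the average transfer generalization gap is
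$$\Delta L^{\rm avg}=\sum_{i=1}^M c_i\big(\mathbb E_{P_WP'_Z}[l]-\mathbb E_{P_{W,Z_i}}[l]\big).$$

**Corollary III.5.** *Suppose that $l$ has variance at most $\sigma^2$ under $\bar\tau P_WP'_Z+\tau P_{W,Z_i}$ for each $i$. Then, for any sequence of domains $P'_Z=Q_0,Q_1,\dots,Q_n=P_Z$,*
$$|\Delta L^{\rm avg}|\le\frac{C(D)\,\sigma}{\sqrt m}\bigg(\gamma\sum_{j=1}^n\sqrt{D(Q_{j-1}\|Q_j)}+\sum_{i=1}^Mc_i\sqrt{D(P_WP_{Z_i}\|P_{W,Z_i})}\bigg).$$

*Proof:* See Appendix E. ∎

On the arc (6), successive shifts and overfitting therefore add with $C(D)=1$, and every term is finite. For the family (1), the factor $1/\sqrt m$ is at most the factor $\sqrt{2/(\alpha_2\bar\alpha_2)}$ of [1], and it stays finite at the ends of the arc. Our hypothesis involves only a variance, but under a different mixture than the sub-Gaussian assumption of [1]. Both hold for bounded losses.

## IV. Example

Consider a rare event whose probability in three successive domains is $\epsilon$, $4\epsilon$ and $9\epsilon$. We measure shifts with the skew divergence $D_{\rm JS}^{b,1}$, for which
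$$F(p,q)=p\log\frac{p}{\bar bp+bq}+b(q-p),\qquad \tau=\frac{2b}3.$$
As $\epsilon\to0$, the ratio of the direct distance to the sum of the two steps tends to $\sqrt{F(1,9)}\big/\big(\sqrt{F(1,4)}+\sqrt{F(4,9)}\big)$. The table lists this limit and its counterpart for the reversed sequence. A value above one violates the triangle inequality.

| $b$ | $\tau$ | $\epsilon\to4\epsilon\to9\epsilon$ | $9\epsilon\to4\epsilon\to\epsilon$ |
|---|---|---|---|
| $1/2$ | $1/3$ | **1.023** | 0.893 |
| $3/4$ | $1/2$ | 0.965 | 0.949 |
| $9/10$ | $3/5$ | 0.941 | **1.015** |

The smaller weight fails when the event becomes more frequent, and the larger weight fails when it becomes rarer. By Corollary III.2, $b=3/4$ is the only weight that never fails.

## Appendix A: Proof of Theorem III.1 and Corollary III.2

The function $F$ is continuous, convex and homogeneous of degree one on $[0,\infty)^2$. For $p,q>0$, substitute $z=r_t$ in $\kappa(u,v)=\int_u^v(z-u)z^{-1}dz$ and average over $A$. This gives
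$$F(p,q)=(p-q)^2\int_0^1\frac{k(t)}{r_t}\,dt,\qquad k(t)=\begin{cases}\mathbb E(t-A)_+,&t<b,\\ \mathbb E(A-t)_+,&t>b.\end{cases}\tag{11}$$
We let $k(b)$ be the larger of the two one-sided limits. Direct integration gives $\int k\,dt=m$ and $\int tk\,dt=m\tau$.

The squared Hellinger distance has a representation of the same form:
$$(\sqrt p-\sqrt q)^2=(p-q)^2\int_0^1\frac{h(t)}{r_t}\,dt,\qquad h(t)=\frac2\pi\sqrt{t\bar t}.\tag{12}$$
Indeed, for $(p,q)=(1,x^2)$, the substitution $t=z^2/(1+z^2)$ turns the integral into
$$\frac4\pi\int_0^\infty\frac{z^2\,dz}{(1+z^2)^2(1+x^2z^2)}=\frac1{(1+x)^2}.$$
Thus $\phi(y)$ is the ratio of the integrals in (11) and (12) at $(p,q)=(1,e^y)$. It is smooth and positive. It is also bounded, since its limits at $\mp\infty$ are $F(1,0)$ and $F(0,1)$.

We use two lemmas, both proved in Appendix B. A function is called quasi-concave if its superlevel sets are intervals.

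**Lemma A.1.** *Let $\nu$ be a finite measure on $(0,1)$ with a positive density. Let $w\ge0$ be bounded, quasi-concave and not almost everywhere constant. For $v<1$, define*
$$\Phi(v)=\int\frac{w(u)\,d\nu(u)}{1-uv}\bigg/\int\frac{d\nu(u)}{1-uv}.$$
*Then $\Phi$ has at most one critical point, and such a point is a global maximum. In particular, $\Phi$ is quasi-concave. Moreover, $\Phi'(0)$ has the sign of $\int(u-u_0)w\,d\nu$, where $u_0=\int u\,d\nu/\int d\nu$.*

**Lemma A.2.** *Let $F$ be continuous and convex on $[0,\infty)^2$, with*
$$F(p,q)=\phi(\log(q/p))\,(\sqrt p-\sqrt q)^2\qquad(p,q>0).$$
*Suppose that $\phi$ is continuous, positive, bounded, and quasi-concave on each of $(-\infty,0]$ and $[0,\infty)$. Then the divergence $\int F(p,q)\,d\mu$ has chain constant $\sqrt{\sup\phi/\phi(0)}$.*

To apply them, observe that
$$\frac{k(t)}{\sqrt{t\bar t}}=\begin{cases}\sqrt{t/\bar t}\;\,\mathbb E(1-A/t)_+,&t<b,\\[2pt] \sqrt{\bar t/t}\;\,\mathbb E(1-\bar A/\bar t\,)_+,&t>b.\end{cases}$$
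This function is bounded, nondecreasing on $(0,b)$ and nonincreasing on $(b,1)$. It tends to zero at both endpoints and has a positive integral, so it is not almost everywhere constant.

Lemma A.1 therefore applies with $u=t$, $d\nu=h\,dt$ and $w=k/h$. We have $\phi(y)=\Phi(1-e^y)$, so $\phi$ is quasi-concave, and Lemma A.2 yields (5). By Lemma A.1, the supremum equals $\phi(0)$ exactly when $\Phi'(0)=0$. Since $u_0=1/2$, this means $\tau=1/2$. Theorem III.1 follows.

For the family (1), the condition $\tau=1/2$ reads
$$\alpha_2\,\alpha_1^2(4\alpha_1-3)+\bar\alpha_2\,\bar\alpha_1^2(4\alpha_1-1)=0.$$
The left side is negative if $\alpha_1<1/4$ and positive if $\alpha_1>3/4$. In the remaining range, solving for $\alpha_2$ gives (6).

If the divergence is symmetric, then $F$ is symmetric by (14) below. Expanding (11) in powers of $1-q/p$ then shows that $k(t)$ and $k(1-t)$ have the same moments, and hence agree almost everywhere. For (1), $k(t)$ equals $\alpha_2t$ below $\alpha_1$ and $\bar\alpha_2\bar t$ above it, so its slope changes exactly at $\alpha_1$. Symmetry thus forces $\alpha_1=1/2$, and (6) gives $\alpha_2=1/2$.

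Finally, let $\alpha_1=b\neq1/2$ and $\alpha_2=\bar b$. Put $L=\log(\bar b/b)$ and $H(p,q)=(\sqrt p-\sqrt q)^2$. At $(p,q)=(b^2,\bar b^2)$ we have $r_b=b\bar b$ and
$$F=b\bar b(\bar b-b)L,\qquad \partial_qF=bL,\qquad H=(\bar b-b)^2,\qquad \partial_qH=(\bar b-b)/\bar b.$$
Hence $\partial_q(F/H)=0$ there, and Lemma A.1 gives $\sup\phi=b\bar bL/(\bar b-b)$. This value is the known logarithmic Sobolev constant of the two-point space [20]. Dividing by $\phi(0)=2b\bar b$ proves (7). ∎

## Appendix B: Proof of Lemmas A.1 and A.2

*Lemma A.1.* Let $\Phi'(v_0)=0$, put $c=\Phi(v_0)$, and define
$$G(v)=\int\frac{w-c}{1-uv}\,d\nu=(\Phi(v)-c)\int\frac{d\nu}{1-uv}.$$
Then $G(v_0)=G'(v_0)=0$, and $G''(v_0)$ has the sign of $\Phi''(v_0)$. In terms of the nonzero signed measure $d\eta=(w-c)(1-uv_0)^{-2}d\nu$, the two equalities say that
$$\int(1-uv_0)\,d\eta=\int u\,d\eta=0.$$
So $\eta$ integrates every affine function to zero. In particular, $\{w>c\}$ is an interval of positive length, with endpoints $u_1<u_2$ in $[0,1]$.

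The function $\chi(u)=u^2/(1-uv_0)$ is strictly convex on $[0,1]$, because $\chi''(u)=2(1-uv_0)^{-3}$. Let $\ell$ be the affine function that agrees with $\chi$ at $u_1$ and $u_2$. On $(u_1,u_2)$ we have $\chi<\ell$ and $w>c$. Outside $[u_1,u_2]$ we have $\chi>\ell$ and $w\le c$. Therefore
$$G''(v_0)=2\int\chi\,d\eta=2\int(\chi-\ell)\,d\eta<0.$$

Every critical point of $\Phi$ is thus a strict local maximum. There cannot be two, since a local minimum would lie between them. Hence $\Phi$ is either strictly monotone, or strictly increasing and then strictly decreasing. The sign of $\Phi'(0)$ follows from the quotient rule. ∎

*Lemma A.2.* Put $C_0=\sqrt{\sup\phi/\phi(0)}\ge1$. We first show that, for all numbers $p_0,\dots,p_n\ge0$,
$$\sqrt{F(p_0,p_n)}\le C_0\sum_{j=1}^n\sqrt{F(p_{j-1},p_j)}.\tag{13}$$
By continuity, we may assume that all $p_j$ are positive. Suppose that $p_0<p_n$, and let $y=\log(p_n/p_0)$. The sequence
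$$x_j=\min\{p_n,\ \max_{i\le j}p_i\}$$
is nondecreasing and runs from $p_0$ to $p_n$. Whenever $x_{j-1}<x_j$, we have $p_{j-1}\le x_{j-1}<x_j\le p_j$.

Since $F$ is convex, nonnegative and zero on the diagonal, it does not decrease when either argument moves away from the other. Together with quasi-concavity of $\phi$ on $[0,y]$, this gives, for every $j$,
$$F(p_{j-1},p_j)\ge F(x_{j-1},x_j)\ge\min\{\phi(0),\phi(y)\}\,\big(\sqrt{x_j}-\sqrt{x_{j-1}}\big)^2.$$
Take square roots and sum over $j$. The right side telescopes, and $\min\{\phi(0),\phi(y)\}\ge\phi(y)/C_0^2$, so (13) follows. The case $p_0>p_n$ is the same with minima and maxima exchanged, and the case $p_0=p_n$ is trivial. Applying (13) pointwise to densities, and then Minkowski's inequality in $L^2(\mu)$, proves (3) with $C=C_0$.

Conversely, let $B_x$ be the Bernoulli law with parameter $x$, placed on two measurably separated points of $\mathcal Z$. For fixed $p,q\ge0$,
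$$D(B_{\epsilon p}\|B_{\epsilon q})=\epsilon F(p,q)+F(1-\epsilon p,1-\epsilon q)=\epsilon F(p,q)+O(\epsilon^2).\tag{14}$$
Any constant $C$ valid in (3) is therefore valid in (13). The choice $p_j=e^{jy/n}$ gives $C^2\ge\phi(y)/\phi(y/n)$. Let $n\to\infty$ and take the supremum over $y$. ∎

## Appendix C: Proof of Theorem III.3

Replacing $(\alpha_1,\alpha_2)$ by $(\bar\alpha_1,\bar\alpha_2)$ changes neither $S$ nor (8), so we assume $\alpha_1\le1/2$. The integrand $F_s(p,q)=F(p,q)+F(q,p)$ of $S$ has the representation (11) with weight $k_s(t)=k(t)+k(1-t)$. On $(0,1/2)$,
$$k_s(t)=\begin{cases}t,&t<\alpha_1,\\ \bar\alpha_2,&\alpha_1<t<1/2.\end{cases}\tag{15}$$
Hence $k_s/h$ is bounded, increasing on $(0,\alpha_1)$ and nonincreasing on $(\alpha_1,1/2)$. At $\alpha_1$ we again assign the larger one-sided limit.

*Metric property.* Put $u=(1-2t)^2$ and $v=(p-q)^2/(p+q)^2$. Then
$$\frac1{r_t}+\frac1{r_{1-t}}=\frac{4}{(p+q)(1-uv)}.$$
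Let $\nu$ be the image of $h(t)\,dt$ on $(0,1/2)$ under the monotone map $t\mapsto u$, and regard $w=k_s/h$ as a function of $u$. Lemma A.1 applies. Folding the integrals (11) and (12) about $t=1/2$ gives
$$\phi(y)+\phi(-y)=\Phi(\tanh^2(y/2)).$$
This function is quasi-concave on each half-line, so Lemma A.2 gives the stated value of $C(S)$.

By Lemma A.1, $\sup_{0\le v<1}\Phi(v)=\Phi(0)$ exactly when $\Phi'(0)\le0$. Here $u_0=1/4$, so $\Phi'(0)$ has the sign of
$$\int_0^1\big(4(1-2t)^2-1\big)k(t)\,dt=\frac{\alpha_2\psi(\alpha_1)+\bar\alpha_2\psi(\bar\alpha_1)}6.$$
This proves that (8) is equivalent to the triangle inequality. The other metric axioms are immediate.

*Hilbert embedding.* For $\alpha_1=1/2$ the embedding is that of [6]. Suppose that $\alpha_1<1/2$ and that an embedding exists. Taking Gram matrices based at $B_0$ and using (14), we find that
$$F_s(p,0)+F_s(0,q)-F_s(p,q)=\int_0^1\frac{pq\,k_s(t)}{t\bar t\,r_t}\,dt$$
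is a positive semidefinite kernel on $(0,\infty)$. Put $s=\log(t/\bar t)$ and $\omega(s)=k_s(t)/\sqrt{t\bar t}$. The kernel then equals $\sqrt{pq}\,g(\log(q/p))$, where
$$g(y)=\int_{\mathbb R}\frac{\omega(s)\,ds}{2\cosh((s+y)/2)}.$$

By (15), $\omega$ is even and bounded, and it equals $e^{-|s|/2}$ for large $|s|$. So $g$ is continuous, integrable and positive definite, and Bochner's theorem gives $\hat g\ge0$. The Fourier transform of $1/(2\cosh(y/2))$ is $\pi/\cosh(\pi\lambda)>0$, whence $\hat\omega\ge0$.

It follows that the convolution of $\omega$ with any centered Gaussian is maximal at zero. Now $\omega(s)=2\bar\alpha_2\cosh(s/2)$ near zero, so letting the variance vanish gives $\omega(s)\le\omega(0)$ at every point of continuity. If $\bar\alpha_2>0$, this fails for small $s\ne0$. If $\bar\alpha_2=0$, it fails for large $s$. ∎

## Appendix D: Proof of Theorem III.4

The set $K_j=\{(\rho_{j-1}(T),\rho_j(T)):0\le T\le1\}$ is a convex subset of the unit square that contains $(0,0)$ and $(1,1)$. It is compact, because the tests $T$ form a $\sigma$-weakly compact set and the states are normal. Its upper boundary
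$$g_j(x)=\max\{x':(x,x')\in K_j\}$$
is concave and continuous on $[0,1]$. Since $g_j\le1=g_j(1)$, it is also nondecreasing.

Thus $g_j$ is the distribution function of a law $V_j$ on $[0,1]$, which consists of a possible atom at zero and a nonincreasing density. Let $U$ be the uniform law. For $z\ge0$, the signed measure $V_j-zU$ is nonnegative on an initial interval and nonpositive after it. Hence
$$N(V_j-zU)=\max_x\,[g_j(x)-zx]=N(\rho_j-z\rho_{j-1}).\tag{16}$$

Define $G_0(x)=x$ and $G_j=g_j\circ G_{j-1}$, and let $P_j$ have distribution function $G_j$. The quantile map $\pi_j(u)=\min\{x\in[0,1]:G_{j-1}(x)\ge u\}$ satisfies
$$\pi_j^{-1}([0,x])=[0,G_{j-1}(x)].$$
It therefore sends $U$ to $P_{j-1}$ and $V_j$ to $P_j$. Taking images of measures cannot increase $N$, so (16) yields
$$N(P_j-zP_{j-1})\le N(\rho_j-z\rho_{j-1}).$$

Next, fix a test $T$ and put $x=\rho_0(T)$. Since $\rho_j(T)\le g_j(\rho_{j-1}(T))$ and each $g_j$ is nondecreasing, we have $\rho_n(T)\le G_n(x)$. It follows that
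$$(\rho_n-z\rho_0)(T)\le(P_n-zP_0)([0,x])\le N(P_n-zP_0).$$
This proves both parts of (10) for $(a,c)=(-z,1)$. When $a,c\ge0$, all four quantities in (10) equal $a+c$. The remaining cases follow from positive homogeneity and the identity $N(\xi)-N(-\xi)=\xi(1)$.

Finally, apply (9) to two mixtures of a pair of states. Each term is $N$ of a real linear combination of that pair, with coefficients that depend only on $z$ and the mixture weights. So (10) gives
$$D(P_{j-1}\|P_j)\le D(\rho_{j-1}\|\rho_j),\qquad D(\rho_0\|\rho_n)\le D(P_0\|P_n),$$
and likewise for $S$. Applying the classical inequality (3) to $P_0,\dots,P_n$ completes the proof. ∎

## Appendix E: Proof of Corollary III.5

Since $1/r_t$ is convex in $t$, Jensen's inequality in (11) gives $F(p,q)\ge m(p-q)^2/r_\tau$. As in the Hammersley-Chapman-Robbins bound, the Cauchy-Schwarz inequality then yields
$$|\mathbb E_P[l]-\mathbb E_Q[l]|=\Big|\int\big(l-\mathbb E_{R_\tau}[l]\big)(p-q)\,d\mu\Big|\le\sqrt{{\rm Var}_{R_\tau}(l)\,D(P\|Q)/m}.$$
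Take $P=P_WP'_Z$ and $Q=P_{W,Z_i}$. For a target sample, $P_{Z_i}=P'_Z$ and no further step is needed. For a source sample, apply (3) to the chain $P_WQ_0,\dots,P_WQ_n,P_{W,Z_i}$, noting that $D(P_WQ_{j-1}\|P_WQ_j)=D(Q_{j-1}\|Q_j)$. Summing with the weights $c_i$, which total $\gamma$ over the source samples, gives the bound. ∎

## References

[1] S. T. Jose and O. Simeone, "Information-theoretic bounds on transfer generalization gap based on Jensen-Shannon divergence," arXiv:2010.09484, 2020.

[2] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[3] L. Lee, "Measures of distributional similarity," in *Proc. ACL*, 1999.

[4] D. M. Endres and J. E. Schindelin, "A new metric for probability distributions," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] F. Österreicher and I. Vajda, "A new class of metric divergences on probability spaces and its applicability in statistics," *Ann. Inst. Statist. Math.*, vol. 55, 2003.

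[6] B. Fuglede and F. Topsøe, "Jensen-Shannon divergence and Hilbert space embedding," in *Proc. IEEE ISIT*, 2004.

[7] P. Kafka, F. Österreicher, and I. Vincze, "On powers of $f$-divergences defining a distance," *Studia Sci. Math. Hungar.*, vol. 26, 1991.

[8] I. Vajda, "On metric divergences of probability measures," *Kybernetika*, vol. 45, 2009.

[9] F. Nielsen, "On a generalization of the Jensen-Shannon divergence," arXiv:1912.00610, 2019.

[10] K. M. R. Audenaert, "Telescopic relative entropy II: Triangle inequalities," arXiv:1102.3041, 2011.

[11] D. Virosztek, "The metric property of the quantum Jensen-Shannon divergence," *Adv. Math.*, vol. 380, 2021.

[12] S. Sra, "Metrics induced by Jensen-Shannon and related divergences on positive definite matrices," *Linear Algebra Appl.*, vol. 616, 2021.

[13] T. Zhang, "Metric properties: From $S$-divergence to quantum Jensen divergence," arXiv:2602.08164, 2026.

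[14] T. Nishiyama and I. Sason, "On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications," *Entropy*, vol. 22, 2020.

[15] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[16] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, vol. 84, 2022.

[17] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, 2023.

[18] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," arXiv:2306.12343, 2023.

[19] R. Correa da Silva, M. B. Fröb, G. Lechner, and L. Sangaletti, "Integral representations of $f$-divergences for general von Neumann algebras," arXiv:2607.05195, 2026.

[20] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, 1996.

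[21] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
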